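# A Descent Method for Nonsmooth Multiobjective Optimization in Banach Spaces and the Limits of First-Order Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Sonntag, Gebken, Müller, Peitz and Volkwein [1] for locally Lipschitz multiobjective problems is extended from Hilbert spaces to all weakly Lindelöf determined Banach spaces. This class contains every reflexive and every separable space. After a necessary correction of the step rule, we show that accumulation points are Pareto critical under a weaker condition on the tolerances. In reflexive spaces, the whole sequence of iterates becomes approximately critical whenever one objective is bounded below. The class of spaces is optimal. For weakly semismooth objectives, a deterministic first-order descent method with critical accumulation points exists if and only if the space is weakly Lindelöf determined, and a finitely terminating method exists if and only if it is reflexive. For arbitrary locally Lipschitz objectives with an arbitrary subderivative oracle, the corresponding conditions are separability and dimension one.

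## 1 Introduction

Optimal control often involves competing goals, such as tracking a desired state and keeping the control cheap. This gives rise to a *multiobjective optimization problem* (MOP), in which contact conditions or sparsity terms can make the objectives nonsmooth. The natural space for the unknown need not be a Hilbert space. Quasilinear models lead to $W^{1,p}$, sparse controls to $L^1$ or to measures, and bounded controls to $L^\infty$.

For locally Lipschitz MOPs on $\mathbb R^n$, Gebken and Peitz [2] compute common descent directions from an adaptive approximation of the Goldstein subdifferential [3]. Related methods use a different line search [4] or work on Riemannian manifolds [5]. Sonntag et al. [1] carry the approach over to Hilbert spaces. Their main result, [1, Theorem 4.10], asserts that accumulation points are Pareto critical if the radii $\varepsilon_j$ and tolerances $\delta_j$ vanish and $\sum_j\varepsilon_j\delta_j=\infty$. It also asserts that the search directions vanish along a subsequence if one objective is bounded below. Finite termination for fixed tolerances is the subject of [1, Theorem 4.11]. For a single objective, Mankau and Schuricht [6] obtain critical accumulation points in Hilbert spaces, and Mankau [7] does so in reflexive spaces satisfying Clarkson's inequalities. Gebken [8] showed that the bisection used in [1, 2] can fail, and repaired it under a semismoothness assumption.

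These results leave three questions open:

1. How much of the geometry of the space does the method need?
2. What can be said when the iterates have no accumulation point in norm?
3. In which spaces can any method provide such guarantees?

The purpose of this article is to answer them. Our main result, Theorem 4.6, applies in every weakly Lindelöf determined (WLD) space and replaces $\sum_j\varepsilon_j\delta_j=\infty$ by $\sum_j\varepsilon_j=\infty$. It also replaces the statement about a subsequence by one about all iterates, which gives access to weak accumulation points. The last two improvements are already relevant in Hilbert spaces. The main new tool is a direction subproblem that penalizes the distance to earlier trial directions. It forces these directions to be relatively compact in any reflexive space, with its given norm.

The algorithm printed in [1] moves even when no descent has been found. Example 4.10 shows that this can produce noncritical accumulation points, so we exclude steps that increase an objective.

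The third question is answered in Theorem 5.2. For deterministic methods that see function values and one arbitrary subderivative per objective and point, the following conditions on the space are necessary and sufficient.

| Objectives | Descent with critical accumulation points | Finite termination at an $(\varepsilon,\delta)$-critical point |
|---|---|---|
| weakly semismooth, or convex | WLD | reflexive |
| locally Lipschitz | separable | one-dimensional |

Earlier lower bounds for Goldstein criticality [9, 10, 11] quantify the dependence on the dimension of $\mathbb R^n$ for a given Lipschitz constant, and [12] relates the geometry of a Banach space to rates in convex optimization. The table concerns the existence of a method, at any speed. To our knowledge, these characterizations are new.

Section 2 collects the required background. Section 3 introduces search spaces and a criterion for Pareto criticality. The method and its convergence are treated in Section 4, and the table is proved in Section 5. Section 6 summarizes the results.

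## 2 Theoretical background

### 2.1 Notations

Throughout, $X\ne\{0\}$ is a real Banach space with dual $X^*$. We write $\overline B_\varepsilon(x)$ for closed balls in $X$ and $B^*$ for the closed unit ball of $X^*$ with the weak\* topology. For a subspace $E\subseteq X$ with annihilator $E^\perp$, the Hahn–Banach theorem gives

$$\|\xi|_E\|=\min_{\psi\in E^\perp}\|\xi-\psi\|\qquad(\xi\in X^*).\tag{1}$$

Accumulation points are limits of subsequences, in norm unless stated otherwise. A space has the *Kadec–Klee property* if $d_n\rightharpoonup d$ and $\|d_n\|\to\|d\|$ imply $d_n\to d$. Inequalities in $\mathbb R^k$ are componentwise.

### 2.2 Nonsmooth multiobjective optimization

We minimize $f=(f_1,\dots,f_k):X\to\mathbb R^k$, where each $f_i$ is locally Lipschitz. For locally Lipschitz $g:X\to\mathbb R$, put

$$g^\circ(x;u)=\limsup_{y\to x,\ t\searrow0}\frac{g(y+tu)-g(y)}t,\qquad \partial g(x)=\{\xi\in X^*:\xi\le g^\circ(x;\cdot)\}.$$

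Elements of $\partial g(x)$ are called *subderivatives*. We use the following facts from [13, Chapter 2].

- The set $\partial g(x)$ is nonempty, convex, weak\* compact and bounded by any Lipschitz constant of $g$ near $x$. Its support function is $g^\circ(x;\cdot)$. For convex $g$, it is the convex subdifferential.
- The function $g^\circ$ is upper semicontinuous in $(x,u)$ and Lipschitz in $u$.
- (Mean value theorem.) We have $g(y)-g(x)=\xi(y-x)$ for some $\xi\in\partial g(z)$ with $z$ on the segment from $x$ to $y$.

**Definition 2.1** (cf. [1, 3]). For $\varepsilon\ge0$, let $F_\varepsilon(x)$ be the weak\* closed convex hull of all $\partial f_i(y)$ with $1\le i\le k$ and $y\in\overline B_\varepsilon(x)$. The point $x$ is *$(\varepsilon,\delta)$-critical* if $F_\varepsilon(x)$ contains an element of norm at most $\delta$. It is *Pareto critical* if $0\in F_0(x)$.

In Hilbert spaces, these are the notions of [1]. The support function of $F_0(x)$ is $\max_i f_i^\circ(x;\cdot)$, so

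$$x\text{ is Pareto critical}\iff\max_i f_i^\circ(x;u)\ge0\ \text{ for all }u\in X.\tag{2}$$

**Definition 2.2** (cf. [14]). A locally Lipschitz function $g$ is *weakly semismooth* if all directional derivatives $g'(x;d)$ exist and $\xi_n(d)\to g'(x;d)$ whenever $t_n\searrow0$ and $\xi_n\in\partial g(x+t_nd)$.

Continuous convex functions and $C^1$ functions are weakly semismooth.

### 2.3 Weakly Lindelöf determined spaces

**Definition 2.3.** A compact space is *Corson compact* if it is homeomorphic to a set of countably supported elements of some product $\mathbb R^\Gamma$. The space $X$ is *weakly Lindelöf determined* (WLD) if $B^*$ is Corson compact.

Weakly compactly generated spaces are WLD. These include all separable spaces, all reflexive spaces and $L^1(\mu)$ for $\sigma$-finite $\mu$. The spaces $\ell^\infty$ and $L^\infty(0,1)$ and the space of Radon measures on $[0,1]$ are not WLD; see [15, 16]. We need the following characterization.

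**Theorem 2.4** (Gruenhage [17]). *Let $S$ be a compact Hausdorff space. In round $n$ of a game, player I chooses an open set $U_n\subseteq S\times S$ containing the diagonal, and player II chooses $p_n\in U_n$. Player I wins if every open set containing the diagonal contains $p_n$ for all large $n$. Then $S$ is Corson compact if and only if player I has a winning strategy.*

## 3 Search spaces and the $\varepsilon$-subdifferential

In this section we show that Pareto criticality can be detected by testing subderivatives on suitable subspaces. We begin with the Banach space version of the closedness result in [1, Section 3].

**Lemma 3.1.** *Let $x_n\to x$, $\varepsilon_n\to0$ and $\zeta_n\in F_{\varepsilon_n}(x_n)$. Then $(\zeta_n)_n$ is bounded, and all its weak\* cluster points lie in $F_0(x)$.*

*Proof.* The balls $\overline B_{\varepsilon_n}(x_n)$ eventually lie in any given neighborhood of $x$. Local Lipschitz continuity therefore gives boundedness. Fix $u\in X$ and $\eta>0$. By upper semicontinuity, all subderivatives of the $f_i$ near $x$ satisfy $\xi(u)\le\max_if_i^\circ(x;u)+\eta$. This inequality defines a weak\* closed convex set, so it holds for $\zeta_n$ with $n$ large and for every cluster point. Let $\eta\to0$ and use the support function of $F_0(x)$. ∎

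**Definition 3.2.** A *search space* is a linear subspace $Y\subseteq X$ with a norm $\|\cdot\|_Y\ge\|\cdot\|$ that makes it a reflexive Banach space. For $\xi\in X^*$, put $|\xi|_Y=\sup\{\xi(d):\|d\|_Y\le1\}$.

**Definition 3.3.** A *refinement rule* is a map $\mathcal E$ from finite, possibly empty, sequences in $X^*$ to finite-dimensional subspaces of $X$ with the following property. If $(\zeta_j)_j$ is any sequence in $X^*$ and $E_j=\mathcal E(\zeta_1,\dots,\zeta_{j-1})$, then every bounded subsequence along which $\|\zeta_j|_{E_j}\|\to0$ is weak\* null.

In a separable space, any increasing sequence of finite-dimensional subspaces with dense union is a refinement rule. In general, the subspaces have to depend on the functionals seen so far.

**Theorem 3.4.** *The following are equivalent:*

a) *$X$ is WLD.*

b) *There is a map $\mathcal E_0$ from finite sequences in $B^*$ to finite-dimensional subspaces of $X$ such that every sequence in $B^*$ with*

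$$\varphi_n\in\mathcal E_0(\varphi_1,\dots,\varphi_{n-1})^\perp\quad\text{for all }n\tag{3}$$

*satisfies $\inf_n\varphi_n(u)\le0$ for all $u\in X$.*

c) *$X$ has a refinement rule.*

*Proof.* a) ⇒ b). Take a winning strategy for $S=B^*$. Its response to legal moves $(\varphi_1,0),\dots,(\varphi_{n-1},0)$ is a neighborhood of $(0,0)$. It therefore contains $(B^*\cap E^\perp)\times\{0\}$ for some finite-dimensional $E$. Set $\mathcal E_0(\varphi_1,\dots,\varphi_{n-1})=E$, and define $\mathcal E_0$ arbitrarily on the remaining sequences.

Under (3), the points $(\varphi_n,0)$ form a legal play. Each set $\{(\varphi,\psi):|(\varphi-\psi)(u)|<\eta\}$ is open and contains the diagonal. Hence $\varphi_n(u)\to0$.

b) ⇒ c). As in [18], we respond to all subsequences at once. Suppose $\zeta_n$ and $E_n$ are given for $n<j$. By (1), fix $\psi_n\in E_n^\perp$, depending only on $\zeta_n$ and $E_n$, with $\|\zeta_n-\psi_n\|=\|\zeta_n|_{E_n}\|$. Put $\varphi_n=\psi_n/\max\{1,\|\psi_n\|\}$. Let $E_j$ be the sum of the finitely many spaces

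$$\mathcal E_0(\varphi_{n_1},\dots,\varphi_{n_p}),\qquad p\ge0,\quad n_1<\dots<n_p<j.$$

Every subsequence of $(\varphi_n)_n$ then satisfies (3). If $\varphi_n(u)\not\to0$, some subsequence would have a positive infimum at $u$ or at $-u$, contrary to b). So $(\varphi_n)_n$ is weak\* null. Along a subsequence as in Definition 3.3, the $\psi_j$ are bounded, hence weak\* null, and $\|\zeta_j-\psi_j\|\to0$.

c) ⇒ a). After the moves $(\varphi_m,\psi_m)$, $m<n$, let player I choose

$$U_n=\{(\varphi,\psi):\|(\varphi-\psi)|_{E_n}\|<1/n\},\qquad E_n=\mathcal E(\varphi_1-\psi_1,\dots,\varphi_{n-1}-\psi_{n-1}).$$

This set is open because $E_n$ is finite-dimensional. In any play, $(\varphi_n-\psi_n)_n$ is weak\* null, so all cluster points of $(\varphi_n,\psi_n)_n$ lie on the diagonal. Since $B^*\times B^*$ is compact, player I wins. Now apply Theorem 2.4. ∎

In iteration $j$, our method uses a search space $Y_j$ and produces a functional $\zeta_j$. We allow two choices:

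- **(S1)** $Y_j=Y$ is a fixed search space that is dense in $X$.
- **(S2)** $Y_j=\mathcal E(\zeta_1,\dots,\zeta_{j-1})$ for a refinement rule $\mathcal E$, with the norm of $X$.

Choice (S1) includes $Y=X$ for reflexive $X$, and $Y=L^2(0,1)$ for $X=L^1(0,1)$. By [19], it is available in every weakly compactly generated space. By Theorem 3.4, choice (S2) is available in every WLD space.

**Corollary 3.5.** *Assume (S1) or (S2), $\varepsilon_j\to0$ and $\zeta_j\in F_{\varepsilon_j}(x_j)$. If $x_j\to x^*$ and $|\zeta_j|_{Y_j}\to0$ along a common subsequence, then $x^*$ is Pareto critical.*

*Proof.* By Lemma 3.1, the subsequence of $(\zeta_j)_j$ is bounded. It is weak\* null, by density under (S1) and by definition under (S2). Lemma 3.1 gives $0\in F_0(x^*)$. ∎

## 4 Descent method for nonsmooth MOPs in Banach spaces

We keep the three levels of the method in [1, 2]: finding a new subderivative, finding a direction, and taking a step. Fix an Armijo parameter $c\in(0,1)$ and a penalty parameter $\alpha\ge0$.

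### 4.1 Computation of descent directions

If $f_i(x+\tau d)>f_i(x)-c\tau$ for some $\tau>0$, we look for

$$t\in[0,\tau]\quad\text{and}\quad\xi\in\partial f_i(x+td)\quad\text{with}\quad\xi(d)>-c.\tag{4}$$

The following bisection and its analysis are variants of those in [8, 14], included for completeness.

> **Algorithm 1** (New subderivative)
>
> Set $[a,b]=[0,\tau]$ and $h(t)=f_i(x+td)$. Repeat:
> 1. Evaluate one subderivative of $f_i$ at each of $x+ad$ and $x+bd$. If one satisfies (4), return it.
> 2. Replace $[a,b]$ by a half on which the difference quotient of $h$ is largest.

**Lemma 4.1.** *If $f_i(x+\tau d)>f_i(x)-c\tau$, then (4) has a solution. If $f_i$ is weakly semismooth, Algorithm 1 finds one in finitely many steps.*

*Proof.* Existence follows from the mean value theorem. Suppose that the algorithm does not stop. Its intervals $[a_n,b_n]$ shrink to a point $\bar t$, and their difference quotients are at least $s=(h(\tau)-h(0))/\tau>-c$. For each $n$, one of $[a_n,\bar t]$ and $[\bar t,b_n]$ is nondegenerate and has quotient at least $s$. Pass to a subsequence on which it is always the same one, and put $z=x+\bar td$.

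If it is the right interval, the subderivatives at $x+b_nd$ satisfy $\xi_n(d)\to f_i'(z;d)\ge s$. If it is the left one, those at $x+a_nd$ satisfy $\xi_n(d)\to-f_i'(z;-d)\ge s$. In both cases Step 1 eventually succeeds, a contradiction. ∎

The results in the rest of this section hold for all locally Lipschitz objectives, however the solutions of (4) are obtained.

Without a Riesz map, we compute the direction from a primal problem.

> **Algorithm 2** (Descent direction)
>
> *Input:* $x\in X$, a search space $Y$, and $\varepsilon,\delta>0$.
>
> Choose a nonempty finite set $\Xi_1\subseteq F_\varepsilon(x)$, for example one subderivative of each $f_i$ at $x$. For $l=1,2,\dots$:
> 1. Let $\zeta_l$ minimize $|\cdot|_Y$ on $\operatorname{conv}\Xi_l$, and put $\sigma_l=|\zeta_l|_Y$. If $\sigma_l\le\delta$, return $\zeta_l$.
> 2. With $D_m=\operatorname{span}\{d_1,\dots,d_m\}$, let $d_l$ minimize
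> $$\Phi_l(d)=\|d\|_Y+\alpha\sum_{m=1}^{l-1}2^{-m}\operatorname{dist}_Y(d,D_m)$$
> on $C_l=\{d\in Y:\xi(d)\le-1\text{ for all }\xi\in\Xi_l\}$. Put $\tau_l=\varepsilon/\|d_l\|_Y$.
> 3. If $f_i(x+\tau_ld_l)\le f_i(x)-c\tau_l$ for all $i$, return $\zeta_l$ and $d_l$.
> 4. For each $i$ violating this inequality, solve (4) with $d=d_l$ and $\tau=\tau_l$. Add these subderivatives to $\Xi_l$ to obtain $\Xi_{l+1}$.

Since $\|\tau_ld_l\|\le\varepsilon$, all the sets $\Xi_l$ lie in $F_\varepsilon(x)$.

**Lemma 4.2.** *If $\sigma_l>0$, a minimizer $d_l$ exists, and each minimizer satisfies*

$$\frac1{\sigma_l}\le\|d_l\|_Y\le\frac{1+\alpha}{\sigma_l}.\tag{5}$$

*Proof.* Separate the restrictions of $\operatorname{conv}\Xi_l$ to $Y$ from the open ball of radius $\sigma_l$ in $Y^*$. As $Y$ is reflexive, this gives $u\in Y$ with $\|u\|_Y=1$ and $\xi(u)\ge\sigma_l$ for all $\xi\in\Xi_l$. Thus $-u/\sigma_l\in C_l$.

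The function $\Phi_l$ is continuous and convex, with $\|d\|_Y\le\Phi_l(d)\le(1+\alpha)\|d\|_Y$. It therefore attains its minimum on the closed convex set $C_l$, and comparison with $-u/\sigma_l$ gives the upper bound. The lower bound follows from $\zeta_l(d_l)\le-1$. ∎

If $Y=X$ is a Hilbert space with Riesz map $R$ and $\alpha=0$, then $d_l=v_l/\|v_l\|^2$ with $v_l=-R^{-1}\zeta_l$. In that case Algorithm 2 is the direction search of [1]. Without the penalty, passing to an equivalent norm can destroy termination.

**Example 4.3.** Let $Y=X=\mathbb R\times\ell^2$ with norm $\max\{|s|,\|w\|_2\}$. Take $k=1$, $f(s,w)=-s+\sup_nw_n$, $x=0$, $\delta<1$ and $\alpha=0$. Put $\xi_0(s,w)=-s$ and $\xi_n(s,w)=-s+w_n$. For $\Xi_l=\{\xi_0,\dots,\xi_{l-1}\}$, we have $\sigma_l=1$, and $d_l=(1,e_l)$ is a minimizer in Step 2. Since $f(\varepsilon d_l)=0$, Step 3 fails, and Step 4 may add $\xi_l$. This continues forever.

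The penalty is modeled on Kadec's renorming of separable spaces [20]. Here the finite-dimensional spaces are generated by the algorithm itself, so separability is not needed.

**Theorem 4.4.** *If $\alpha>0$, Algorithm 2 terminates for every search space $Y$. If $Y$ has the Kadec–Klee property, it also terminates for $\alpha=0$.*

*Proof.* Suppose not. Then $\delta<\sigma_l\le\sigma_1$ for all $l$. By (5), the sequence $(d_l)_l$ is bounded in $Y$ and $\tau_l\le\varepsilon\sigma_1$. Choose a subsequence with $d_l\rightharpoonup\bar d$ in $Y$. All limits below are taken along it. The sets $C_l$ are closed, convex and decreasing, so $\bar d$ belongs to all of them.

We first show that the convergence is strong. Put

$$p_m=\alpha2^{-m}\operatorname{dist}_Y(\cdot,D_m),\qquad\Phi=\|\cdot\|_Y+\sum_{m\ge1}p_m.$$

Minimality of $d_l$ gives

$$\Phi(d_l)\le\Phi_l(d_l)+\alpha2^{1-l}\|d_l\|_Y\le\Phi(\bar d)+\alpha2^{1-l}\|d_l\|_Y.$$

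Hence $\limsup\Phi(d_l)\le\Phi(\bar d)$. For $\alpha=0$, this implies $\|d_l\|_Y\to\|\bar d\|_Y$, and the Kadec–Klee property applies.

Let $\alpha>0$. Each function $\Phi-p_m$ is continuous and convex, hence weakly lower semicontinuous. Therefore

$$\limsup p_m(d_l)\le\Phi(\bar d)-\liminf(\Phi-p_m)(d_l)\le p_m(\bar d).\tag{6}$$

The closure of $\bigcup_mD_m$ in $Y$ is weakly closed and so contains $\bar d$. Given $\eta>0$, choose $m$ with $\operatorname{dist}_Y(\bar d,D_m)<\eta$. By (6), all but finitely many members of the subsequence lie within $\eta$ of a bounded subset of the finite-dimensional space $D_m$. The subsequence is thus covered by finitely many balls of radius $2\eta$. Since $\eta$ is arbitrary, it is relatively compact, and $d_l\to\bar d$ in $Y$.

Now let $\xi_l\in\partial f_{i_l}(x+t_ld_l)$ be one of the subderivatives added in iteration $l$. Pass to a further subsequence on which $i_l$ is constant and $t_l$ converges. The points $x+t_ld_l$ converge in $X$, so local Lipschitz continuity gives $\|\xi_l\|\le L$ for some $L$. Since $\bar d\in C_{l+1}$, we obtain

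$$1-c<\xi_l(d_l)-\xi_l(\bar d)\le L\|d_l-\bar d\|\to0,$$

a contradiction. ∎

### 4.2 Convergence of the descent method

From now on, let $\alpha>0$, or let $\alpha=0$ and all search spaces have the Kadec–Klee property.

> **Algorithm 3** (Descent method)
>
> *Input:* $x_1\in X$ and positive sequences $(\varepsilon_j)_j$, $(\delta_j)_j$. For $j=1,2,\dots$:
> 1. Run Algorithm 2 with $(x_j,Y_j,\varepsilon_j,\delta_j)$. Denote its output by $\zeta_j$ and, if present, $d_j$. Put $\sigma_j=|\zeta_j|_{Y_j}$.
> 2. *Null step.* If $\sigma_j\le\delta_j$, set $x_{j+1}=x_j$, or choose any $x_{j+1}$ with $f(x_{j+1})\le f(x_j)$.
> 3. *Serious step.* Otherwise, choose $t_j\ge\varepsilon_j/\|d_j\|_{Y_j}$ such that $f_i(x_j+t_jd_j)\le f_i(x_j)-ct_j$ for all $i$. Set $x_{j+1}=x_j+t_jd_j$.

The smallest permitted $t_j$ is always acceptable, so the algorithm is well defined by Theorem 4.4. With $\kappa=c/(1+\alpha)$, inequality (5) shows that every serious step satisfies

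$$f_i(x_j)-f_i(x_{j+1})\ge\kappa\sigma_jt_j\|d_j\|_{Y_j}\ge\kappa\sigma_j\max\{\varepsilon_j,\|x_{j+1}-x_j\|\}\quad\text{for all }i.\tag{7}$$

The next lemma is a form of Kiwiel's path length argument [21] that requires no accumulation point.

**Lemma 4.5.** *Let $(a_j)_j$ be nonincreasing and bounded below. Let $x_j\in X$, $\sigma_j\ge0$ and $\kappa,\varepsilon_j,\delta_j>0$, with $\delta_j\to0$ and $\sum_j\varepsilon_j=\infty$. Suppose that*

$$a_j-a_{j+1}\ge\kappa\sigma_j\max\{\varepsilon_j,\|x_{j+1}-x_j\|\}\quad\text{whenever }\sigma_j>\delta_j.$$

*Then there are indices $n(j)\ge j$ with $\sigma_{n(j)}\to0$ and $\|x_{n(j)}-x_j\|\to0$.*

*Proof.* Put $\Delta_j=a_j-\lim_na_n$ and $\eta_j=\sqrt{\Delta_j}+\sup_{n\ge j}\delta_n$. Both tend to zero. If $\sigma_n>\eta_j$ for all $j\le n<N$, summation gives

$$\sum_{n=j}^{N-1}\max\{\varepsilon_n,\|x_{n+1}-x_n\|\}\le\frac{\Delta_j}{\kappa\eta_j}\le\frac{\sqrt{\Delta_j}}\kappa.$$

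As $\sum_n\varepsilon_n=\infty$, there is a first index $n(j)\ge j$ with $\sigma_{n(j)}\le\eta_j$. Taking $N=n(j)$ yields $\|x_{n(j)}-x_j\|\le\sqrt{\Delta_j}/\kappa$. ∎

We can now prove the main result.

**Theorem 4.6.** *Let $X$ be WLD, let $f_1,\dots,f_k$ be locally Lipschitz, and choose the search spaces by (S1) or (S2). Suppose that*

$$\varepsilon_j\to0,\qquad\delta_j\to0,\qquad\sum_{j=1}^\infty\varepsilon_j=\infty.$$

*Then every sequence generated by Algorithm 3 has the following properties:*

a) *All its accumulation points are Pareto critical.*

b) *If $(f_i(x_j))_j$ is bounded below for one $i$, there are $n(j)\ge j$ with $\|x_{n(j)}-x_j\|\to0$ and $\sigma_{n(j)}\to0$. If, in addition, $X$ is reflexive and $Y_j=X$, there are $r_j\to0$ and $\eta_j\to0$ such that $x_j$ is $(r_j,\eta_j)$-critical for every $j$.*

*Proof.* b) By (7), Lemma 4.5 applies with $a_j=f_i(x_j)$. Put $r_j=\|x_{n(j)}-x_j\|+\varepsilon_{n(j)}$ and $\eta_j=\sigma_{n(j)}$. Then $\zeta_{n(j)}\in F_{r_j}(x_j)$. If all $Y_j=X$, this functional has norm $\eta_j$.

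a) Let $x_{j_p}\to x^*$. The sequence $(f_1(x_j))_j$ is nonincreasing, so it converges to $f_1(x^*)$. Part b) gives $x_{n(j_p)}\to x^*$ and $\sigma_{n(j_p)}\to0$. After thinning out, the indices $n(j_p)$ are strictly increasing, and Corollary 3.5 applies. ∎

Since part b) covers every iterate, it also yields information about weak accumulation points. For proximal methods, such points are studied in [22].

**Corollary 4.7.** *In Theorem 4.6, let $X$ be reflexive and $Y_j=X$. Let $f_i=g_i+h_i\circ K$, where $K:X\to Z$ is a compact linear map into a Banach space, $g_i$ is convex and Lipschitz on bounded sets, and $h_i$ is locally Lipschitz. Then every weak accumulation point $x^*$ satisfies*

$$\max_i\big(g_i'(x^*;u)+h_i^\circ(Kx^*;Ku)\big)\ge0\quad\text{for all }u\in X.\tag{8}$$

*If the $h_i$ are Clarke regular, that is, $h_i'=h_i^\circ$, then $x^*$ is Pareto critical.*

*Proof.* The function $f_1$ is weakly sequentially lower semicontinuous. Hence $f_1(x_j)\ge f_1(x^*)$ for all $j$, and Theorem 4.6 b) applies. We restrict attention to a subsequence with $x_j\rightharpoonup x^*$.

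Suppose (8) fails for $u$. For small $t>0$, there is $\gamma>0$ such that $z=x^*+tu$ satisfies $\Psi_i(x^*)<-2\gamma$ for all $i$, where

$$\Psi_i(y)=g_i(z)-g_i(y)+h_i^\circ(Ky;K(z-y)).$$

Each $\Psi_i$ is weakly sequentially upper semicontinuous, because $g_i$ is continuous and convex and $K$ is compact. Any points $y_j\in\overline B_{r_j}(x_j)$ converge weakly to $x^*$. Thus $\Psi_i<-2\gamma$ on $\overline B_{r_j}(x_j)$ for large $j$.

These balls are uniformly bounded and their images under $K$ shrink to $Kx^*$. For large $j$, the subderivatives of the $f_i$ on them are therefore bounded by a common $L$. Convexity of $g_i$ gives $\xi(z-y)\le\Psi_i(y)$ for $\xi\in\partial f_i(y)$. Consequently, for large $j$,

$$\xi(z-x_j)\le-2\gamma+Lr_j\le-\gamma\quad\text{for all }\xi\in F_{r_j}(x_j).$$

It follows that $\gamma\le\eta_j\|z-x_j\|\to0$, a contradiction.

In the regular case, the $i$-th term in (8) equals $f_i'(x^*;u)\le f_i^\circ(x^*;u)$, so (2) applies. ∎

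For example, the obstacle problem in [1, Section 5] has this form, with $K$ the embedding of $L^2(\Omega)$ into $H^{-1}(\Omega)$. Its control cost is coercive and nonincreasing along the iterates. Weak accumulation points therefore exist, and all of them satisfy (8), in which the Clarke derivative of the tracking term is taken in $H^{-1}(\Omega)$.

For a fixed tolerance $\delta$, we obtain termination or strong convergence.

**Theorem 4.8.** *Let $X$ be reflexive, $Y_j=X$ and $\delta_j=\delta>0$. Use $x_{j+1}=x_j$ in null steps, and suppose that $\Delta=f_i(x_1)-\inf f_i<\infty$ for one $i$.*

a) *If $\varepsilon_j=\varepsilon$, a null step occurs after at most $\Delta/(\kappa\varepsilon\delta)$ serious steps. The corresponding iterate is $(\varepsilon,\delta)$-critical.*

b) *If $\varepsilon_j\to0$ and $\sum_j\varepsilon_j=\infty$, then $(x_j)_j$ converges in norm to a $(0,\delta)$-critical point.*

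*Proof.* By (7), the sum of $\max\{\varepsilon_j,\|x_{j+1}-x_j\|\}$ over all serious steps is at most $\Delta/(\kappa\delta)$. This proves a). In b), it shows that $(x_j)_j$ converges to some $x^*$ and that there are infinitely many null steps. The functionals of these steps have a weak\* cluster point of norm at most $\delta$, which lies in $F_0(x^*)$ by Lemma 3.1. ∎

**Remark 4.9.** Theorem 4.6 allows $\varepsilon_j=1/j$ and $\delta_j=2^{-j}$, which [1] does not. The condition $\sum_j\varepsilon_j=\infty$ cannot be weakened. If the sum is finite, take $f(x)=|x|$, $x_1=1+\sum_j\varepsilon_j$ and the smallest permitted steps. The iterates then converge to a point of $[1,\infty)$. ◊

In the Hilbert setting with $\alpha=0$, the serious steps of [1, Algorithm 3] are permitted by our Step 3. When $\|v_j\|\le\delta_j$, however, that algorithm still sets $x_{j+1}=x_j+\bar tv_j$ with $\bar t=\max\{2^{-\bar s}t_0,\varepsilon_j/\|v_j\|\}$, where $\bar s\ge0$ comes from backtracking. With this rule, [1, Theorem 4.10] fails as printed. The example uses a well-known construction [23]; see [24] for related cycling of subgradient methods.

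**Example 4.10.** Choose a measurable $A\subseteq\mathbb R$ of measure at most $1/10$ such that both $A$ and its complement meet every open interval in positive measure. The function

$$\omega(t)=t-2\int_0^t\mathbf 1_A(s)\,ds\tag{9}$$

satisfies $|\omega(t)-t|\le1/5$ and $\partial\omega(t)=[-1,1]$ for all $t$. Let $f(t)=\omega(t)$ for $t\le0$, $f(t)=-t$ on $[0,3/4]$, and $f(t)=2t-9/4$ for $t\ge3/4$. Run [1, Algorithm 3] with $k=1$, $x_1=0$, $c=1/10$, $t_0=1$ and $\varepsilon_j=\delta_j=1/(20\sqrt j)$. Note that $\sum_j\varepsilon_j\delta_j=\infty$.

- While $x_j\le0$, choose the subderivative $-\delta_j$. Then $v_j=\delta_j$, $\bar t=1$ and $x_{j+1}=x_j+\varepsilon_j$. Eventually a point $s\in(0,1/20]$ is reached.
- At $s$, the derivative gives $v=1$. This direction and the full step are accepted, since $f(1+s)=2s-1/4\le f(s)-1/10$.
- At $1+s$, the derivative gives $v=-2$. This direction and the full step are accepted, since $f(s-1)\le s-4/5\le f(1+s)-4/10$.

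As $s-1<0$, the cycle repeats forever, with $s\to0$. Thus $1$ is an accumulation point, although $\partial f(1)=\{2\}$.

## 5 Optimality of the assumptions on the space

In this section we determine the spaces in which any deterministic method can give the guarantees of Theorems 4.6 a) and 4.8 a).

### 5.1 Problem description

An *oracle* for $f$ fixes a selection $\xi^i(x)\in\partial f_i(x)$ for every $i$, and answers a query $q$ with $(f_i(q),\xi^i(q))_{i\le k}$. A *method* first queries the starting point $q_1$. It chooses each later query as an arbitrary function of $q_1$ and the previous answers. It may instead stop and output a point. It has no other information about $f$, in particular no Lipschitz constant.

A *descent method* does not stop. After each query it names one of the points queried so far as its iterate, in such a way that no objective increases along the iterates.

**Definition 5.1.** Fix $k\ge1$ and a class of objectives. The following requirements refer to all objectives in the class, all oracles and all starting points.

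- $X$ has *property (C)* if there is a descent method whose iterates have only Pareto critical accumulation points.
- $X$ has *property (T)* if, for all $\varepsilon,\delta>0$, there is a method that outputs an $(\varepsilon,\delta)$-critical point after finitely many queries whenever one objective is bounded below.

**Theorem 5.2.** *For the class of weakly semismooth objectives, and also for the class of continuous convex objectives:*

a) *(C) holds if and only if $X$ is WLD.*

b) *(T) holds if and only if $X$ is reflexive.*

*For the class of all locally Lipschitz objectives:*

c) *(C) holds if and only if $X$ is separable.*

d) *(T) holds if and only if $\dim X=1$.*

The necessity proofs use resisting oracles, a technique due to Nemirovski and Yudin [25]. In all of them $q_1=0$, and the $k$ objectives and their selections coincide. We therefore treat $f$ as scalar there.

### 5.2 Weakly semismooth and convex objectives

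*Proof of sufficiency in a) and b).* Use Algorithm 3 with $\alpha=1$, the smallest permitted $t_j$, and $x_{j+1}=x_j$ in null steps. Solve (4) by Algorithm 1. By Lemma 4.1 and Theorem 4.4, each iteration takes finitely many queries. Theorem 4.6 with (S2) gives (C) in WLD spaces. Theorem 4.8 a) gives (T) in reflexive spaces. ∎

Both converses use the following observation. Let $(\varphi_n)_n$ be a finite or infinite sequence in $B^*$ such that $\varphi_n$ vanishes at $q_1,\dots,q_n$. Then $g=\sup_n\varphi_n$ is convex and $1$-Lipschitz, and

$$g(q_n)=\max_{m\le n}\varphi_m(q_n)\ge0,\qquad\varphi_{m(n)}\in\partial g(q_n),\tag{10}$$

where $m(n)\le n$ is the smallest maximizing index. These data are determined by $q_n$ and $\varphi_1,\dots,\varphi_n$. Repeated queries receive the same answer, so the answers come from an oracle for $g$.

*Proof of necessity in a).* Take a descent method that provides (C) for convex objectives, and fix a selection $J(x)\in\partial\|\cdot\|^2(x)$. Given $\varphi_1,\dots,\varphi_{n-1}$, answer each query $q_l$, $l<n$, with the value $\max_{m\le l}\varphi_m(q_l)+\|q_l\|^2$ and the functional $\varphi_{m(l)}+J(q_l)$. This determines $q_n$. Define

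$$\mathcal E_0(\varphi_1,\dots,\varphi_{n-1})=\operatorname{span}\{q_1,\dots,q_n\}.$$

Let $(\varphi_n)_n$ satisfy (3). By (10), the answers come from an oracle for $f=g+\|\cdot\|^2$, and $f(q_n)>0=f(0)$ whenever $q_n\ne0$. All iterates therefore equal $0$, and (C) gives $0\in\partial f(0)$. Hence

$$0\le f'(0;-u)=g(-u)=-\inf_n\varphi_n(u)\quad\text{for all }u\in X.$$

By Theorem 3.4, $X$ is WLD. ∎

*Proof of necessity in b).* Let $X$ be nonreflexive and $\varepsilon,\delta\in(0,1)$. By Riesz's lemma, there is $z\in X^{**}$ with $\|z\|=1$ and $\operatorname{dist}(z,X)>\delta$. A finite-dimensional $E\subseteq X$ satisfies $E^{\perp\perp}=E$. Applying (1) in $X^*$ gives

$$\sup\{z(\varphi):\varphi\in B^*\cap E^\perp\}=\operatorname{dist}(z,E)>\delta.$$

Given any method, choose after its $n$-th query a functional $\varphi_n\in B^*$ that vanishes at $q_1,\dots,q_n$ and satisfies $z(\varphi_n)>\delta$. Answer according to (10).

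If the method never stops, it fails on the convex function $\max\{g,-1\}$, which is bounded below. Otherwise, it stops after $N$ queries with an output $q_{N+1}$. Choose $\varphi_{N+1}$ in the same way and put

$$f=\max\{\varphi_1,\dots,\varphi_{N+1},-1\}.$$

All answers are valid for $f$. Since $f(q_{N+1})\ge0$ and $\varepsilon<1$, the constant piece is inactive on $\overline B_\varepsilon(q_{N+1})$. Thus $F_\varepsilon(q_{N+1})\subseteq\operatorname{conv}\{\varphi_1,\dots,\varphi_{N+1}\}$. Each $\xi$ in this set satisfies $\|\xi\|\ge z(\xi)>\delta$, so the output is not $(\varepsilon,\delta)$-critical. ∎

### 5.3 Locally Lipschitz objectives

*Proof of sufficiency in c).* We combine Lemma 4.5 with dense search directions, as used in direct search methods [26, 27]. Let $(u_m)_m$ be dense in the unit sphere, let $\varepsilon_j=\delta_j=1/j$, and put

$$\sigma_j=\max\Big\{0,\ \max_{m\le j}\min_i\frac{f_i(x_j)-f_i(x_j+\varepsilon_ju_m)}{\varepsilon_j}\Big\}.$$

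If $\sigma_j>\delta_j$, move to $x_j+\varepsilon_ju_m$ for a maximizing $m$. Otherwise, stay at $x_j$.

Let $x^*$ be an accumulation point. Then $(f_1(x_j))_j$ is bounded below, and Lemma 4.5 with $\kappa=1$ gives a subsequence with $x_j\to x^*$ and $\sigma_j\to0$. If $x^*$ were not Pareto critical, (2) and density would give an $m$ with $\max_if_i^\circ(x^*;u_m)<0$. Along the subsequence, the definition of $f_i^\circ$ would imply $\liminf\sigma_j\ge-\max_if_i^\circ(x^*;u_m)>0$, a contradiction. ∎

*Proof of necessity in c).* Let $X$ be nonseparable and fix $a\in X^*\setminus\{0\}$. Given a descent method, answer every query $q$ with $(\|q\|,a)$. We construct a Lipschitz function without critical points for which these answers are valid.

The closed span $E$ of the queries is separable, hence proper. Since $\{a=1\}$ spans $X$, there is $p\notin E$ with $a(p)=1$. Choose $\varphi\in E^\perp$ with $\varphi(p)=1+\|p\|$. Say that a function $g$ has *rate* $\rho$ if $g(x+tp)\ge g(x)+\rho t$ for all $x$ and all $t\ge0$. Both $a$ and $g_0=\|\cdot\|+\varphi$ have rate $1$.

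Let $(y_n)_n$ list every query infinitely often, and put

$$z_n=y_n+4^{-n}p,\qquad r_n=\frac{4^{-n}\varphi(p)}{2\|\varphi\|}.$$

On $\overline B_{r_n}(z_n)$, the functional $\varphi/\varphi(p)$ takes values in $[\frac12 4^{-n},\frac32 4^{-n}]$. These balls are therefore pairwise disjoint and do not meet $E$. Define

$$b_n(x)=\frac{2^{-n-1}}{\|p\|}\max\{0,r_n-\|x-z_n\|\},\qquad\ell_n(x)=g_0(z_n)+a(x-z_n),$$

$$g_n=\max\big\{g_{n-1}-b_n,\ \min\{\ell_n,\,g_{n-1}+b_n\}\big\}.$$

Then $g_n=g_{n-1}$ outside the $n$-th ball, and $g_n=\ell_n$ near $z_n$. Maxima and minima preserve common rates and common Lipschitz constants. By induction, $g_n$ has rate $1-\sum_{m=1}^n2^{-m-1}$ and Lipschitz constant at most $\max\{1+\|\varphi\|,\|a\|\}+\|p\|^{-1}\sum_{m=1}^n2^{-m-1}$.

The value at each point is changed at most once, so the $g_n$ have a pointwise limit $f$. It is Lipschitz and has rate $1/2$. Hence $f^\circ(x;-p)\le-1/2$ everywhere, and $f$ has no critical point.

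Moreover, $f=\|\cdot\|$ on $E$ and $\partial f(z_n)=\{a\}$. Every query $q$ is an accumulation point of $(z_n)_n$, so $a\in\partial f(q)$ by Lemma 3.1. The answers are thus valid for $f$. Since $f(q)>f(0)$ for all queries $q\ne0$, the iterates remain at the noncritical point $0$. ∎

*Proof of d).* For $X=\mathbb R$, move from $x$ to one of $x\pm\varepsilon$ as long as this lowers all objectives by more than $\varepsilon\delta$. This stops if one objective is bounded below. If $x$ is not $(\varepsilon,\delta)$-critical, the interval $F_\varepsilon(x)$ lies in $(\delta,\infty)$ or in $(-\infty,-\delta)$, and the mean value theorem shows that a move is possible. Thus (T) holds.

Now let $\dim X\ge2$ and $\varepsilon,\delta>0$, and suppose that a method as in (T) exists. Choose $a\in X^*$ with $\|a\|>\delta$. With $\omega$ from (9), the function $f_0(x)=\omega(|a(x)|)$ is Lipschitz and bounded below, and $a\in\partial f_0(x)$ for all $x$. On the oracle that always returns $a$, the method makes queries $q_1,\dots,q_N$ and outputs a point $\hat x$.

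The nonempty open set $\{u:a(u)>\delta\|u\|\}$ is not covered by finitely many lines. It therefore contains a vector $u$ parallel to none of the nonzero differences $q_n-q_m$. The quotient map $\pi:X\to X/\mathbb Ru$ separates distinct queries. Choose a Lipschitz function $H$ on $X/\mathbb Ru$ that is constant, equal to $f_0(q_n)-a(q_n)$, near each $\pi q_n$. Then $g=a+H\circ\pi$ satisfies

$$g(q_n)=f_0(q_n),\qquad\partial g(q_n)=\{a\},\qquad g(x+tu)=g(x)+ta(u).$$

For large $M$, the function $f=\max\{g,-M\}$ agrees with $g$ near the queries and near $\overline B_\varepsilon(\hat x)$. It is bounded below, and the method again outputs $\hat x$. But every $\xi\in F_\varepsilon(\hat x)$ satisfies $\xi(u)=a(u)>\delta\|u\|$, so $\hat x$ is not $(\varepsilon,\delta)$-critical for $f$. ∎

**Remark 5.3.** Parts c) and d) are consistent with Section 4. A solution of (4) always exists, but an arbitrary oracle may never reveal it. In particular, d) shows that no redesign of the bisection can give finite termination for all locally Lipschitz objectives in this oracle model, even on $\mathbb R^2$. ◊

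## 6 Conclusion

We extended the common descent method of [1] to all WLD Banach spaces. Theorem 4.6 gives Pareto critical accumulation points under the sharp condition $\sum_j\varepsilon_j=\infty$. In reflexive spaces, it also gives approximate criticality of the whole sequence whenever one objective is bounded below. Theorem 5.2 shows that no deterministic first-order descent method has critical accumulation points on a larger class of spaces, even for one convex objective, and that finite termination characterizes reflexivity. It also identifies what remains possible without semismoothness. Our analysis assumes that the convex subproblems are solved exactly, and the impossibility results do not address randomized methods.
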